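\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}

\title{Resettling Families in a Shared Labor Market:\\ Tight Approximation Ratios for\\ Uniform Submodular Vector Multiple Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Migrant resettlement with competition for jobs has been modeled as monotone submodular maximization under matroid constraints, where each migrant occupies one place. Agencies, however, place indivisible families, each of which needs several services at once. We study this problem when the localities share a labor market, so that employment is a monotone submodular function of the set of admitted families. This is the submodular vector multiple knapsack problem. For identical localities and every fixed number $d$ of services, we determine the best approximation ratio achievable in randomized polynomial time, up to an arbitrarily small constant. It is $1-1/e\approx0.6321$ for $d\le2$, and it is $1-e^{-e/(e+1)}\approx0.5186$ for every $d\ge3$. To our knowledge, only the case $d=1$ was known, and the best guarantee for $d\ge2$ was $0.468$. The limit for $d\ge3$ holds unconditionally for algorithms that use polynomially many objective evaluations, including evolutionary algorithms, and beating it is NP-hard for explicit coverage objectives. For non-identical localities and fixed $d$, we achieve the same ratio $0.5186$ for explicit coverage objectives, and $0.5125$ for all monotone submodular objectives.
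\end{abstract}

\section{Introduction}

Where migrants are placed has a large effect on whether they find work, and host communities can receive only limited numbers of them. Resettlement is therefore increasingly treated as an optimization problem, whose goal is to maximize employment within the available resources.

Bansak et al.~\cite{bansak} combined predicted employment probabilities with optimal matching. G\"olz and Procaccia~\cite{golz} observed that competition for jobs gives the objective diminishing returns. They formulated resettlement as approximately submodular maximization under matroid constraints, and analyzed the greedy algorithm. Liu et al.~\cite{liu} then proposed the evolutionary framework MR-EMO. For the two matroids of resettlement and exact evaluations, it raises the greedy guarantee of $1/3$ to nearly $1/2$, matching the local search of~\cite{lsv}. Their work leads to the question of how far any algorithm, evolutionary or not, can push such guarantees.

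Both~\cite{golz} and~\cite{liu} assign individuals who occupy one place each. In practice, families must stay together, and a family needs housing, school seats and other services in the same locality~\cite{delacretaz,ahani}. The capacity of a locality is then a $d$-dimensional knapsack constraint, which is not a matroid. We answer the above question for this model when the labor market is \emph{shared}: the localities provide services, but their residents compete for a common pool of jobs, as in a commuting region.

This is the submodular version of the vector multiple knapsack problem~\cite{cks}. The ratio $1-1/e-\varepsilon$ is known whenever one of its three features is removed. It holds for one locality and fixed $d$~\cite{kst}, for many localities and $d=1$~\cite{fknrs,sun}, and for additive objectives and fixed $d$~\cite{fgms}. In the last case it has been improved to $0.653$ for $d=2$ and identical localities~\cite{cks}. It also holds if a family may receive different services in different localities~\cite{fks}. For the full problem with $d\ge2$, the best guarantee we know of comes from using~\cite{kst} as an approximate oracle inside a greedy algorithm~\cite{goundan,ccpv}. Two losses then compound, giving $1-e^{-(1-1/e)}\approx0.468$.

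In this paper, we show that neither of these two ratios is the answer in general. For identical localities, the threshold is $1-1/e$ for $d\le2$. At $d=3$ it drops to
\[
\alpha^*=1-e^{-e/(e+1)}\approx0.5186,
\]
and it stays there for every larger fixed $d$. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\begin{tabular}{lllcc}
\hline
Localities & Services & Objective & Achievable & Cannot be beaten\\
\hline
identical & $d\le2$ & submodular & $1-1/e$ (Thm.~\ref{thm-two}) & $1-1/e$~\cite{nw,feige,vondrak}\\
identical & $d\ge3$ & submodular & $\alpha^*$ (Thm.~\ref{thm-greedy}) & $\alpha^*$ (Thm.~\ref{thm-hard})\\
arbitrary & $d\ge3$ & explicit coverage & $\alpha^*$ (Thm.~\ref{thm-general}) & $\alpha^*$ (Thm.~\ref{thm-hard})\\
arbitrary & $d\ge3$ & submodular & $0.5125$ (Thm.~\ref{thm-general}) & $\alpha^*$ (Thm.~\ref{thm-hard})\\
\hline
\end{tabular}
\caption{Approximation ratios for a shared labor market and fixed $d$, up to an arbitrarily small constant. The limit in the third row is NP-hardness. The other limits also hold unconditionally in the value oracle model.}\label{tab}
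\end{table}

The new constant comes from a choice between two ways of filling a locality. An algorithm can \emph{commit} it to a few large families, which are found by enumeration without loss. The remaining room may then suit only one narrow class of small families, and choosing among them loses a factor $1-1/e$. Alternatively, it can \emph{spread} the locality over small families of all classes. This avoids that loss but forgoes the large families. If a fraction $\tau$ of the localities is committed, the value of large families is collected at rate $\tau$, and that of small families at rate $1-\tau/e$. The rates are equal at $\tau=e/(e+1)$. We prove that a greedy algorithm with these two moves always achieves this rate, and that three services suffice to rule out anything better. With two services, the possible shapes of the remaining room are close to a few chains, and can be guessed in advance.

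Two points about scope should be noted. Our algorithms need the shared labor market, whereas our hardness result also applies to families under the more general objectives on pairs allowed in~\cite{golz,liu}. Also, the hard instances with identical localities use needs of exponentially different magnitudes, written with polynomially many bits. For the oracle bound, polynomially bounded numbers suffice once some family-locality pairs may be forbidden (Remark~\ref{rem-small}).

Section~\ref{sec-problem} defines the problem and recalls the tools we use. Section~\ref{sec-alg} describes the algorithms, Section~\ref{sec-theory} proves the guarantees and the matching hardness, and Section~\ref{sec-conclusion} concludes.

\section{Migrant Resettlement with Families}\label{sec-problem}

Let $V$ be a set of $n$ families, and let there be $m$ localities and $d$ services. We scale every quota to $1$, and write $\one$ for the all-ones vector. At locality $l$, family $v$ has a vector of needs $w_{v,l}\in\mathbb{Q}_{\ge0}^d$. A set $X\subseteq V$ \emph{fits} in $l$ if $w_l(X):=\sum_{v\in X}w_{v,l}\le\one$. Different quotas and forbidden pairs can both be expressed in this way. The localities are \emph{identical} if $w_{v,l}$ does not depend on $l$, and we then drop the index $l$. We assume that every family fits somewhere by itself. For identical localities we also assume $m\le n$, since otherwise all families can be admitted.

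Write $f(X\mid Y)=f(X\cup Y)-f(Y)$, and identify a singleton with its element. A function $f:2^V\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$ is \emph{monotone submodular} if $f(v\mid Y)$ is nonnegative and nonincreasing in $Y$ for every $v$.

\begin{definition}[Family Resettlement]
Given the needs and a monotone submodular function $f$ on $V$, find disjoint sets $X_1,\ldots,X_m\subseteq V$, with $X_l$ fitting in locality $l$, that maximize $f(X_1\cup\cdots\cup X_m)$.
\end{definition}

We denote the optimal value by $\OPT$. An algorithm has ratio $\alpha$ if it always returns a feasible solution, with expected value at least $\alpha\cdot\OPT$. Disjointness need not be enforced during a computation, because deleting duplicate copies of a family does not change the union. Unless stated otherwise, $f$ is given by an exact value oracle.

An \emph{explicit coverage objective} has the form $f(X)=\sum_j\omega_j\,\mathbb{I}(X\cap A_j\ne\emptyset)$, where the sets $A_j\subseteq V$ and the weights $\omega_j\ge0$ are listed in the input. With unit weights, it is a special case of both the interview and the coordination model of~\cite{golz,liu}, applied to the pooled jobs. Indeed, let each profession $j$ have one job, for which exactly the migrants of that profession qualify, and let $A_j$ be the set of families with such a member.

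Let $1_X$ be the indicator vector of $X$. For $y\in[0,1]^V$, the random set $R(y)$ contains each $v$ independently with probability $y_v$. For $z\in\mathbb{R}_{\ge0}^V$, the random set $\Poi(z)$ contains each $v$ independently with probability $1-e^{-z_v}$. Direct differentiation gives, for every set function $h$,
\begin{equation}\label{eq-poisson}
\frac{\mathrm d}{\mathrm d\sigma}\E\,h(\Poi(\sigma z))=\sum_v z_v\,\E\,h(v\mid\Poi(\sigma z)).
\end{equation}
If we order a set $X$ and let $a_v$ be the marginal value of $v$ given its predecessors, then submodularity gives
\begin{equation}\label{eq-minorant}
\sum_{v\in X}a_v=f(X),\qquad \sum_{v\in Y}a_v\le f(Y)\quad\text{for all }Y\subseteq X.
\end{equation}
In particular, a random subset of $X$ that contains each element with probability at least $\tau$ has expected value at least $\tau f(X)$.

Throughout, we use the constants
\[
\gamma=1-\frac1e,\qquad \theta=\frac{e}{e+1},\qquad q=1-\theta=\frac{\theta}{e},
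\]
so that $\theta\gamma+q=\theta$ and $\alpha^*=1-e^{-\theta}$. We also use two known algorithms.

\begin{lemma}[\cite{kst}]\label{lem-kst}
For fixed $k$ and $\varepsilon>0$, monotone submodular maximization under $k$ knapsack constraints has a randomized polynomial-time algorithm with ratio $\gamma-\varepsilon$.
\end{lemma}

\begin{lemma}[Continuous greedy, stopped at time $\tau$~\cite{ccpv,fns}]\label{lem-cg}
Let $g$ be monotone submodular on a ground set $E$, let $Q\subseteq[0,1]^E$ be a down-closed polytope given by explicit inequalities, and let $\tau\in(0,1]$ and $\xi>0$. In time polynomial in the input size and $1/\xi$, one can find a random $y\in\tau Q$ such that
\[
\E\,g(R(y))\ge(1-e^{-\tau})\,g(T)-\xi\max_{i\in E}g(i)\qquad\text{whenever }1_T\in Q.
\]
\end{lemma}

\section{Commit-or-Spread Framework}\label{sec-alg}

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ a positive integer, and let $\eta=\varepsilon^3/(8d)$ and $c=\lceil d/(\eta\varepsilon)\rceil$. As in~\cite{kst}, we enumerate a few families in each locality and treat the others fractionally. For $r\in\mathbb{R}_{\ge0}^d$, let
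\[
P_l(r)=\Big\{y\in[0,1]^V:\ \sum_v y_vw_{v,l}\le r,\ \text{ and }y_v=0\text{ unless }w_{v,l}\le\eta r\Big\}.
\]
This polytope is down-closed, and it grows with $r$.

\begin{definition}[Core and Plan]
A core of locality $l$ is a set $B$ of at most $c$ families that fits in $l$. Its residual is $\rho_l(B)=\one-w_l(B)$. A plan for $l$ is a pair $(B,y)$, where $B$ is a core and $y\in P_l((1+\varepsilon)\rho_l(B))$.
\end{definition}

There are polynomially many cores. A plan is turned into a feasible set as follows.

\begin{definition}[Repair]
To repair a plan $(B,y)$ for $l$, sample $R(y)$ and retain each sampled family independently with probability $1-2\varepsilon$. If the retained set $R'$ satisfies $w_l(R')\le\rho_l(B)$, return $B\cup R'$. Otherwise, return $B$.
\end{definition}

Algorithm~\ref{alg-greedy} handles identical localities. It fills them one at a time, each with the best of several committed candidates and one spread candidate. The spread candidate looks at the combined quota of all $m$ localities, but takes only a $1/m$ share of it. Mixing two ways of filling bins was also used, for additive objectives, in~\cite{cks}.

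\begin{algorithm}[ht]
\caption{Commit-or-Spread Greedy}\label{alg-greedy}
\begin{algorithmic}[1]
\STATE Let $A=\emptyset$ and $Q=\{y\in[0,1]^V:\sum_vy_vw_v\le m\one,\ y_v=0\text{ unless }w_v\le\eta\one\}$.
\FOR{$l=1,\ldots,m$}
\STATE \emph{Commit:} for every core $B$, apply Lemma~\ref{lem-kst} to $f(\cdot\mid A\cup B)$ with capacities $\rho(B)$. The union of $B$ and the result is a candidate.
\STATE \emph{Spread:} apply Lemma~\ref{lem-cg} to $f(\cdot\mid A)$ and $Q$, with $\tau=1/m$ and $\xi=\varepsilon/(m+1)$, to get $y\in P(\one)$. The repair of $(\emptyset,y)$ is a candidate.
\STATE Choose a candidate $X$ maximizing $f(X\mid A)$. Set $X_l=X\setminus A$ and $A\gets A\cup X$.
\ENDFOR
\RETURN $X_1,\ldots,X_m$
\end{algorithmic}
\end{algorithm}

\subsection{Container Algorithm for Two Services}

Let the localities be identical and let $d=2$; the case $d=1$ is included by adding a service that nobody needs. Here we decide in advance how much room each locality reserves for small families.

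If $\rho(B)$ has a coordinate that is at least $\varepsilon$, let $r(B)$ be obtained by rounding the first such coordinate up to the nearest number $(1+\varepsilon)^{-j}$ with integer $j\ge0$. The \emph{type} of $B$ consists of this coordinate and $j$. There are at most $K=2(1+\lfloor\log_{1+\varepsilon}(1/\varepsilon)\rfloor)$ types. A \emph{container} is one of the vectors $r(B)$, $\mathbf0$ or $\one$. A core $B$ is \emph{eligible} for a container $r$ if $r\le(1+\varepsilon)\rho(B)$. The empty core is eligible for every container.

\begin{algorithm}[ht]
\caption{Container Algorithm}\label{alg-two}
\begin{algorithmic}[1]
\STATE If $m<K/\varepsilon$, apply Lemma~\ref{lem-kst} to the family-locality pairs, with $2m$ constraints, and stop.
\FOR{every multiset $\{r_1,\ldots,r_{m'}\}$ of $m'=\lfloor(1+3\varepsilon)m\rfloor$ containers with at most $2K/\varepsilon+2$ distinct values}
\STATE Let $E$ consist of the pairs $(j,B)$ with $B$ eligible for $r_j$ and the pairs $(j,v)$ with $v\in V$, for $j\le m'$. For $T\subseteq E$, let $g(T)$ be the $f$-value of the set of families occurring in $T$.
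\STATE Apply Lemma~\ref{lem-cg}, with $\tau=1$ and $\xi=\varepsilon$, to $g$ and the polytope given by $x\ge0$, $\sum_Bx_{j,B}\le1$ and $y_j\in P(r_j)$ for all $j$.
\STATE Independently for each $j$, draw a core $B$ with probability $x_{j,B}$ (and the empty core with the remaining probability), and repair $(B,y_j)$.
\STATE Keep $m$ of the resulting $m'$ sets, chosen uniformly at random.
\ENDFOR
\RETURN the best solution found
\end{algorithmic}
\end{algorithm}

\subsection{Rounding for Non-identical Localities}\label{sec-round}

If the localities differ, we make the choice between committing and spreading at random. Let $\mathcal P$ be the polytope of all $p=(x_{l,B},u_{l,B})_{l,B}$ such that $x_{l,\cdot}$ is a probability distribution on the cores of $l$, and $u_{l,B}\in x_{l,B}\cdot P_l(\rho_l(B))$. It has polynomially many variables and constraints. Put
\[
z_{l,B}=u_{l,B}/x_{l,B}\quad(\text{or }\mathbf0\text{ if }x_{l,B}=0),\qquad \bar z_l=\sum_Bu_{l,B}\in P_l(\one).
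\]
To round $p$, each locality $l$ acts independently.
\begin{itemize}
\item With probability $\theta$ it \emph{commits}: it draws $B$ from $x_{l,\cdot}$ and requests $B\cup\Poi(z_{l,B})$.
\item With probability $q$ it \emph{spreads}: it requests $\Poi(\bar z_l)$.
\end{itemize}
Since $1-e^{-z}\le z$, both requests have the form $B\cup R(y)$ for a plan $(B,y)$, and we repair these plans. Let $\Phi(p)$ be the expected value of the union of the requests before repair. Section~\ref{sec-general} shows how to choose $p$.

\section{Theoretical Analysis}\label{sec-theory}

\subsection{The Guarantee for Identical Localities}

\begin{theorem}\label{thm-greedy}
For identical localities and fixed $d$ and $\varepsilon$, Algorithm~\ref{alg-greedy} runs in polynomial time and has ratio $\alpha^*-3\varepsilon$.
\end{theorem}

The idea is that the spread candidate recovers exactly the part of the optimum that the committed candidates lose. We first need two lemmas, both valid for arbitrary localities. They adapt standard arguments from~\cite{kst} and~\cite{cvz}.

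\begin{lemma}\label{lem-structure}
There are cores $B_l$ and sets $S_l$ with $1_{S_l}\in P_l(\rho_l(B_l))$, for $l=1,\ldots,m$, that are pairwise disjoint and whose union has value at least $(1-\varepsilon)\OPT$.
\end{lemma}

\begin{proof}
Take an optimal solution $X_1,\ldots,X_m$, and define the numbers $a_v$ of Eq.~\eqref{eq-minorant} for its union. Let $B_l$ consist of the $c$ families of $X_l$ with the largest $a_v$, or of all of $X_l$ if $|X_l|\le c$. The total need of $X_l\setminus B_l$ is at most $\rho_l(B_l)$. Hence at most $d/\eta$ of its families violate $w_{v,l}\le\eta\rho_l(B_l)$. Delete them, and let $S_l$ be the rest. Each deleted family has $a_v\le\frac1c\sum_{v'\in X_l}a_{v'}$. By Eq.~\eqref{eq-minorant}, the total loss is at most $\frac{d}{\eta c}\OPT\le\varepsilon\OPT$.
\end{proof}

From now on, $B_l$ and $S_l$ denote these sets. We put $O_l=B_l\cup S_l$ and $O=\bigcup_lO_l$.

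\begin{lemma}\label{lem-repair}
Let $g$ be monotone submodular on $V$. If any number of plans $(C_l,y_l)$ are repaired independently, the union of the results has expected $g$-value at least $(1-3\varepsilon)\,\E\,g\big(\bigcup_l(C_l\cup R(y_l))\big)$.
\end{lemma}

\begin{proof}
Let $R$ be the set of sampled pairs $(v,l)$, and let $R^*\subseteq R$ be the set of pairs that survive the repair. Suppose that $(v,l)$ is sampled and retained, and consider a service with residual $\rho$ at $l$. If $\rho=0$, no sampled family needs this service. Otherwise, each sampled family needs at most $2\eta\rho\le\varepsilon\rho/2$. The need of the other retained families has mean at most $(1-2\varepsilon)(1+\varepsilon)\rho\le(1-\varepsilon)\rho$, and variance at most $2\eta\rho^2$. By Chebyshev's inequality, the residual is exceeded with probability at most $8\eta/\varepsilon^2=\varepsilon/d$. Thus $\Pr[i\in R^*\mid i\in R]\ge1-3\varepsilon$ for every pair $i$ that can be sampled.

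For a set $T$ of pairs, let $\hat g(T)$ be the $g$-value of the families in $T$ together with all the cores. Order the pairs, and let $R_{<i}$ be the part of $R$ before $i$. By submodularity,
\[
\hat g(R^*)\ge\hat g(\emptyset)+\sum_i\mathbb{I}(i\in R^*)\,\hat g(i\mid R_{<i}).
\]
Given $i\in R$, both $\Pr[i\in R^*\mid R]$ and $\hat g(i\mid R_{<i})$ are nonincreasing functions of $R$. By Harris's inequality, the expectation of the $i$-th term is therefore at least $(1-3\varepsilon)\,\E[\mathbb{I}(i\in R)\,\hat g(i\mid R_{<i})]$. These last expectations sum to $\E\,\hat g(R)-\hat g(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-greedy}]
The running time is polynomial because the number of cores is. Fix the set $A$ at the start of an iteration, and let $\Delta$ be the expected gain in that iteration. It is at least the expected gain of each candidate. Write $B^*=\bigcup_lB_l$ and $S^*=\bigcup_lS_l$.

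The candidate with core $B_l$ has expected gain at least
\[
f(B_l\mid A)+(\gamma-\varepsilon)f(S_l\mid A\cup B_l)\ge(1-2\varepsilon)\Big(\tfrac1ef(B_l\mid A)+\gamma f(O_l\mid A)\Big).
\]
Summing over $l$ and using the subadditivity of $f(\cdot\mid A)$ gives
\begin{equation}\label{eq-commit}
m\Delta\ge(1-2\varepsilon)\Big(\tfrac1ef(B^*\mid A)+\gamma f(O\mid A)\Big).
\end{equation}
For the spread candidate, we have $1_{S^*}\in Q$ and $1-e^{-1/m}\ge1/(m+1)$. Lemmas~\ref{lem-cg} and~\ref{lem-repair} give
\begin{equation}\label{eq-spread}
(m+1)\Delta\ge(1-3\varepsilon)f(S^*\mid A)-\varepsilon\OPT.
\end{equation}
Add $1/e$ times Eq.~\eqref{eq-spread} to Eq.~\eqref{eq-commit}, and use $f(B^*\mid A)+f(S^*\mid A)\ge f(O\mid A)$. With $M=m+(m+1)/e=m/\theta+1/e$, we obtain
\[
M\Delta\ge(1-3\varepsilon)f(O\mid A)-\varepsilon\OPT\ge(1-5\varepsilon)\OPT-f(A).
\]
By induction, the final set satisfies $\E f(A)\ge\big(1-(1-1/M)^m\big)(1-5\varepsilon)\OPT$. Finally,
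\[
\ln\frac{M}{M-1}\ge\frac1{M-1/2}\ge\frac\theta m,
\]
so $(1-1/M)^m\le e^{-\theta}$. The ratio is thus at least $(1-5\varepsilon)\alpha^*\ge\alpha^*-3\varepsilon$.
\end{proof}

\subsection{Matching Hardness for Three Services}

\begin{theorem}\label{thm-hard}
Let $d\ge3$ and $\varepsilon>0$ be fixed, and let the localities be identical.
\begin{enumerate}
\item[(a)] No randomized algorithm that makes $e^{o(\sqrt n)}$ value queries has ratio $\alpha^*+\varepsilon$. This holds regardless of its running time, and even if it may query infeasible sets.
\item[(b)] It is NP-hard to achieve ratio $\alpha^*+\varepsilon$ for explicit coverage objectives with unit weights.
\end{enumerate}
\end{theorem}

Both parts use one construction, in which a hard instance for a cardinality constraint is composed with itself. It suffices to take $d=3$.

Let $s\ge m$. There are $s$ classes of families. Class $j$ has one \emph{large} family $v_{j,0}$ and $s$ \emph{small} families $v_{j,1},\ldots,v_{j,s}$, so $n=s(s+1)$. With $\lambda=1/(3m)$, their needs are
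\begin{equation}\label{eq-needs}
w_{v_{j,0}}=\big(0,\ 1-m\lambda^{j},\ 1-m\lambda^{s+1-j}\big),\qquad
w_{v_{j,i}}=\big(1/m,\ \lambda^{j},\ \lambda^{s+1-j}\big)\quad(i\ge1).
\end{equation}
Using two opposed coordinates to force a match is a familiar device in vector packing~\cite{woeginger}. The first service limits a locality to $m$ small families. The second limits it to one large family, since each needs at least $2/3$. Next to $v_{j,0}$, a small family of a class $j'<j$ violates the second quota, and one of a class $j'>j$ violates the third. On the other hand, $v_{j,0}$ fits together with any $m$ small families of its own class.

Let $\Gamma:[0,1]^s\to[0,1]$ be nondecreasing, with $\Gamma(\mathbf0)=0$. Suppose that it has \emph{diminishing returns}: the gain from increasing one coordinate by a given amount is nonincreasing in the starting point. For $X\subseteq V$, define $x^0,\ldots,x^s\in\{0,1\}^s$ by $x^0_j=\mathbb{I}(v_{j,0}\in X)$ and $x^j_i=\mathbb{I}(v_{j,i}\in X)$ for $i,j\ge1$. The objective is
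\begin{equation}\label{eq-hard}
f_\Gamma(X)=q\,\Gamma(x^0)+\theta\,\Gamma\big(\Gamma(x^1),\ldots,\Gamma(x^s)\big).
\end{equation}
It is monotone submodular. This is immediate for the first term. In the second term, adding $v_{j,i}$ increases only the $j$-th outer argument. As $X$ grows, this increase becomes no larger and starts from a point that is no smaller.

For any $H\subseteq\{1,\ldots,s\}$ of size $m$, we can give each $j\in H$ its own locality, containing $v_{j,0}$ and all $v_{j,i}$ with $i\in H$. Hence
\begin{equation}\label{eq-yes}
\OPT\ge q\,\Gamma(1_H)+\theta\,\Gamma\big(\Gamma(1_H)\cdot1_H\big).
\end{equation}
The next lemma gives a bound in the other direction. We write $|x|$ for the sum of the coordinates of $x$.

\begin{lemma}\label{lem-no}
Let $0\le\delta\le1/e$. Suppose that $\Gamma(1_{\{i\}})\le1/m$ for all $i$, and that $\Gamma(x)\le1-e^{-|x|/m}+\delta$ whenever $|x|\le m$. Then every feasible solution has $f_\Gamma$-value at most $\alpha^*+2\delta$.
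\end{lemma}

\begin{proof}
Suppose that $\tau m$ localities contain a large family, so that $|x^0|=\tau m$. Let $y=(\Gamma(x^1),\ldots,\Gamma(x^s))$. Since $\Gamma$ is subadditive, we can bound $|y|$ by adding the contributions of the localities. A locality with a large family holds at most $m$ small families, all of one class, and contributes at most $\gamma+\delta\le1$. Any other locality contributes at most $m\cdot(1/m)=1$. Therefore $|y|\le m$ and $|y|/m\le1-\tau/e+\delta$. By the concavity of $1-e^{-x}$, the value is at most
\[
q\big(1-e^{-\tau}\big)+\theta\big(1-e^{-(1-\tau/e)}\big)+2\delta\le1-e^{-q\tau-\theta(1-\tau/e)}+2\delta.
\]
Since $q=\theta/e$, the last exponent equals $-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}(a)]
We hide a good solution in the manner of~\cite{msv,vondrak}. Fix a small $\delta>0$, and let $D=\lceil2\ln(1/\delta)/\delta\rceil$ and $s=Dm$. Then $m=\Theta(\sqrt n)$. Split $\{1,\ldots,s\}$ into $m$ blocks of size $D$, and let $H$ contain one uniformly random element of each block, chosen independently.

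For $x\in[0,1]^s$, let $a=\frac1m\sum_{i\in H}x_i$ and $b=\frac1m\sum_{i\notin H}x_i$. Let $\psi(a)=e^{-a}$ for $a\le\delta$, and $\psi(a)=e^{-\delta}(1+\delta-a)$ for $\delta\le a\le1$. Define
\[
\Gamma_H(x)=\min\{1-\delta,\ 1-\psi(a)e^{-b}\},\qquad \Gamma_0(x)=\min\{1-\delta,\ 1-e^{-|x|/m}\}.
\]
The function $\psi$ is positive, decreasing, convex and at most $e^{-a}$. So both partial derivatives of $1-\psi(a)e^{-b}$ are nonnegative, and nonincreasing in $a$ and $b$. Truncation preserves monotonicity and diminishing returns. Thus $\Gamma_H$, and likewise $\Gamma_0$, can be used in Eq.~\eqref{eq-hard}.

We have $\Gamma_H(1_H)=1-\delta$ and $\Gamma_H((1-\delta)1_H)\ge1-2\delta$. By Eq.~\eqref{eq-yes}, the optimum of $f_{\Gamma_H}$ is at least $1-2\delta$. In contrast, Lemma~\ref{lem-no} applies to $\Gamma_0$ with error $0$, so the optimum of $f_{\Gamma_0}$ is at most $\alpha^*$.

Now fix $x$. If $|x|/m\ge\ln(1/\delta)$, then $\Gamma_H(x)=\Gamma_0(x)=1-\delta$. Otherwise $\E\,a=|x|/(Dm)\le\delta/2$, and Hoeffding's inequality gives $\Pr[a>\delta]\le e^{-\delta^2m/2}$. The two functions agree when $a\le\delta$. For a fixed set $X$, we have $f_{\Gamma_H}(X)=f_{\Gamma_0}(X)$ if $\Gamma_H$ and $\Gamma_0$ agree at $x^0,\ldots,x^s$ and at $(\Gamma_0(x^1),\ldots,\Gamma_0(x^s))$. These $s+2$ points do not depend on $H$. Hence
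\[
\Pr[f_{\Gamma_H}(X)\ne f_{\Gamma_0}(X)]\le(s+2)e^{-\delta^2m/2}.
\]
Fix the random bits of an algorithm, run it on $f_{\Gamma_0}$, and count its output as one more query. The needs do not depend on $H$. By a union bound over the $e^{o(m)}$ queries, with probability $1-o(1)$ the run on $f_{\Gamma_H}$ is the same and returns a value of at most $\alpha^*$. All values are at most $1$. Averaging over the random bits, there is an $H$ for which the expected value is at most $\alpha^*+o(1)$. A sufficiently small $\delta$ proves the claim.
\end{proof}

Part (b) uses the following form of Feige's theorem. The conditions on set sizes and frequencies hold for the instances built in his proof.

\begin{lemma}[Proof of Theorem~5.3 in~\cite{feige}]\label{lem-feige}
For every $\delta>0$ there is a constant $k$ for which the following task is NP-hard. We are given an integer $m$ and sets $T_1,\ldots,T_s\subseteq U$, each of size $|U|/m$, with every point of $U$ in at most $k$ sets. We must distinguish the case where some $m$ sets cover $U$ from the case where no $m$ sets cover more than $(\gamma+\delta)|U|$ points.
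\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-hard}(b)]
We may assume that $m\ge1/\delta$, and that $U$ has a fractional cover of total weight $m$. Other instances are decided by enumeration or by linear programming. Let $\Gamma(x)$ be the expected fraction of $U$ that is covered when each $T_i$ is chosen independently with probability $x_i$. This function is nondecreasing and has diminishing returns, and $\Gamma(1_{\{i\}})=1/m$.

In the first case of Lemma~\ref{lem-feige}, Eq.~\eqref{eq-yes} gives $\OPT=1$. In the second case, suppose that some $j\le m$ sets leave a fraction $\nu$ of $U$ uncovered. Draw $m-j$ further sets independently, in proportion to the fractional cover. Each draw covers each point with probability at least $1/m$. The expected uncovered fraction is thus at most $\nu e^{-(m-j)/m}$, and it must be at least $1/e-\delta$. Hence $\nu\ge e^{-j/m}-e\delta$. For $|x|\le m$, pipage rounding~\cite{ageev} gives $\lceil|x|\rceil$ sets that cover a fraction at least $\Gamma(x)$. So
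\[
\Gamma(x)\le1-e^{-|x|/m}+1/m+e\delta\le1-e^{-|x|/m}+4\delta,
\]
and Lemma~\ref{lem-no} gives $\OPT\le\alpha^*+8\delta$ for small $\delta$.

It remains to write $f_\Gamma$ explicitly. The function $\Gamma(x^0)$ is a coverage function on $U$. For the second term, draw $o\in U$ uniformly, and draw an independent uniform point $o_j\in U$ for each $j$ with $o\in T_j$. Say that $v_{j,i}$ covers this outcome if $o\in T_j$ and $o_j\in T_i$. The probability that $X$ covers the outcome is $\Gamma(\Gamma(x^1),\ldots,\Gamma(x^s))$. After padding with unused draws, there are $|U|^{k+1}$ equally likely outcomes. Finally, replace $q$ and $\theta$ by fixed rationals within $\delta$ of them that sum to $1$. This changes all values by at most $\delta$. Replicating points then makes all weights equal. The reduction is polynomial, since the needs in Eq.~\eqref{eq-needs} have $O(s\log m)$ bits.
\end{proof}

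\begin{remark}
Part (a) applies to every method that learns about the objective only by evaluating it. In particular, no choice of mutation, crossover or repair operators lets an evolutionary algorithm such as MR-EMO~\cite{liu} guarantee $\alpha^*+\varepsilon$ for families with polynomially many evaluations.
\end{remark}

\begin{remark}\label{rem-small}
If pairs may be forbidden, part (a) holds with polynomially bounded integer needs and quotas. Allow the classes of the $l$-th block only at locality $l$. In Eq.~\eqref{eq-needs}, replace $s$ by $D$, and replace $j$ in the exponents by its position in its block. The solution used in Eq.~\eqref{eq-yes} is still feasible for the hidden set $H$, and the proof of Lemma~\ref{lem-no} is unchanged. All needs are now multiples of $(3m)^{-D}$.
\end{remark}

\subsection{Two Services}

\begin{theorem}\label{thm-two}
For identical localities, $d\le2$ and fixed $\varepsilon$, Algorithm~\ref{alg-two} runs in polynomial time and has ratio $1-1/e-6\varepsilon$.
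\end{theorem}

The proof applies linear grouping~\cite{vega} to the residuals of the cores. This is possible because rounded residuals of the same type differ in only one coordinate.

\begin{lemma}\label{lem-containers}
If $m\ge K/\varepsilon$, then for one of the multisets tried by Algorithm~\ref{alg-two}, the polytope in line~4 contains a vector $1_T$ with $g(T)=f(O)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor\varepsilon m/K\rfloor$, so $b\ge\max\{1,\varepsilon m/(2K)\}$. Every core $B_l$ stays in its locality, and we move only the sets $S_l$.

First consider the localities in which both coordinates of $\rho(B_l)$ are below $\varepsilon$. Give them the container $\mathbf0$. Move their sets $S_l$, in groups of at most $1/\varepsilon$, to new localities with an empty core and container $\one$. This takes at most $\lceil\varepsilon m\rceil\le2\varepsilon m$ new localities.

Group the other localities by the type of their core. Within a type, sort them so that $r(B_l)$ is coordinatewise nonincreasing. Cut the list into consecutive blocks of $b$ localities, the last of which may be shorter. The last block receives the container $\mathbf0$. Every other block receives the smallest vector $r(B_l)$ in that block. Each core is eligible for its container, because $r(B_l)\le(1+\varepsilon)\rho(B_l)$.

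Move the sets $S_l$ of each block, except the first, to distinct localities of the preceding block. The container $r$ there satisfies $r\ge r(B_l)\ge\rho(B_l)$, so $1_{S_l}\in P(r)$. Move each set of a first block to its own new locality, with an empty core and container $\one$. This takes at most $Kb\le\varepsilon m$ new localities.

We have placed all of $O$ in at most $m'$ localities, and we pad to $m'$ with empty ones having container $\mathbf0$. The number of distinct containers is at most $m/b+2\le2K/\varepsilon+2$. This placement is the required set $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-two}]
If $m<K/\varepsilon$, the number of constraints in line~1 is constant, and Lemma~\ref{lem-kst} applies. Otherwise, polynomially many multisets are tried, since each is specified by a constant number of containers and multiplicities.

Consider the multiset of Lemma~\ref{lem-containers}. Each element of $E$ has value at most $\OPT$. By Lemma~\ref{lem-cg}, sampling all elements of $E$ independently according to $(x,y)$ gives expected value at least $\gamma f(O)-\varepsilon\OPT$.

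Line~5 instead draws one core for each $j$, which is no worse. Indeed, fix all other choices, and let $W$ be the set of families they select. Drawing one core for $j$ gains $\sum_Bx_{j,B}f(B\mid W)$ in expectation. By subadditivity, this is at least the expected gain from sampling the cores for $j$ independently. We apply this to each $j$ in turn.

By eligibility, each pair $(B,y_j)$ in line~5 is a plan. The repair preserves a fraction $1-3\varepsilon$ of the expected value by Lemma~\ref{lem-repair}. Line~6 preserves a fraction $m/m'\ge1-3\varepsilon$ by Eq.~\eqref{eq-minorant}. The ratio is thus at least $(1-3\varepsilon)^2(\gamma(1-\varepsilon)-\varepsilon)\ge\gamma-6\varepsilon$.
\end{proof}

\begin{remark}
If every family fills a whole locality, the problem is maximization under a cardinality constraint, for which $1-1/e$ cannot be beaten~\cite{nw,feige,vondrak}. Theorems~\ref{thm-greedy}--\ref{thm-two} therefore determine the threshold for identical localities and every fixed $d$.
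\end{remark}

\subsection{Non-identical Localities}\label{sec-general}

Let $\alpha'=1-\theta e^{-\gamma}-q/e>0.5125$.

\begin{theorem}\label{thm-general}
For arbitrary localities and fixed $d$ and $\varepsilon$, there are randomized polynomial-time algorithms with
\begin{enumerate}
\item[(a)] ratio $\alpha^*-4\varepsilon$ for explicit coverage objectives;
\item[(b)] ratio $\alpha'-4\varepsilon$ for all monotone submodular objectives.
\end{enumerate}
\end{theorem}

Both algorithms use the rounding of Section~\ref{sec-round}. Let $p^*\in\mathcal P$ be the point with $x_{l,B_l}=1$ and $u_{l,B_l}=1_{S_l}$ for all $l$. By Lemmas~\ref{lem-structure} and~\ref{lem-repair}, it suffices to find $p\in\mathcal P$ with $\Phi(p)\ge\alpha^*f(O)$ in (a), and a random $p$ with $\E\,\Phi(p)\ge\alpha'f(O)-\varepsilon\OPT$ in (b).

\begin{proof}[Proof of Theorem~\ref{thm-general}(a)]
For a set $A_j$ of the objective and a locality $l$, let
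\[
a_{j,l}=\sum_{B:\,B\cap A_j\ne\emptyset}x_{l,B},\qquad
b_{j,l}=\sum_{B:\,B\cap A_j=\emptyset}\min\Big\{x_{l,B},\sum_{v\in A_j}u_{l,B,v}\Big\},
\]
and $\mu_{j,l}=a_{j,l}+b_{j,l}\le1$. Choose $p\in\mathcal P$ maximizing $\sum_j\omega_j\min\{1,\sum_l\mu_{j,l}\}$. This is a linear program, and its objective at $p^*$ equals $f(O)$.

Fix $j$ and $l$, and drop these indices. If $l$ commits, its request meets $A_j$ with probability at least $a+\gamma b$, because $1-e^{-z}\ge\gamma\min\{1,z\}$. If it spreads, its request misses $A_j$ with probability at most $e^{-b}\le1-b+b^2/2$. Using $\theta\gamma+q=\theta$, the overall probability of a miss is at most
\[
\theta(1-a-\gamma b)+q\Big(1-b+\frac{b^2}2\Big)
\le1-\theta\mu+\frac{q\mu^2}2
\le1-\theta\mu+\frac{(\theta\mu)^2}2-\frac{(\theta\mu)^3}6\le e^{-\theta\mu}.
\]
The middle inequality holds because $\mu\le1$ and $q<0.27<\theta^2(1-\theta/3)$. The localities are independent, so some request meets $A_j$ with probability at least $1-e^{-\theta\sum_l\mu_{j,l}}\ge\alpha^*\min\{1,\sum_l\mu_{j,l}\}$. Summing with the weights $\omega_j$ gives $\Phi(p)\ge\alpha^*f(O)$.
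\end{proof}

For part (b), we replace the linear program by a family of affine functions. The weights $e^{t-1}$ in their construction come from non-oblivious local search~\cite{fw}, and were combined with gradient methods in~\cite{zhang}. Here we use them at two nested levels.

\begin{lemma}\label{lem-affine}
For every $p\in\mathcal P$ there is an affine function $L_p$ with $L_p(p)=\Phi(p)$ and $L_p(p^*)\ge\alpha'f(O)$. Given $p$, one can sample in polynomial time an unbiased estimate of the gradient of $L_p$ whose coordinates lie in $[0,C]$, where $C=3n\max_vf(v)$.
\end{lemma}

\begin{proof}
We build the requests gradually over a time $t\in[0,1]$. Let $\kappa$ and $\beta$ be the continuous functions with $\kappa(0)=\beta(0)=0$ and
\[
(\kappa'(t),\beta'(t))=\begin{cases}(q,\ 0),&t<1/e,\\ (1,\ \theta/\gamma),&t>1/e.\end{cases}
\]
Then $\kappa(1)=q/e+\gamma=\theta=\beta(1)$, and $0\le\beta\le\kappa\le\theta$. Independently for each $l$, draw $B$ from $x_{l,\cdot}$ and let
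\[
Y_l=\begin{cases}
\Poi(t\bar z_l)&\text{with probability }q,\\
B\cup\Poi(z_{l,B})&\text{with probability }\beta(t),\\
B&\text{with probability }\kappa(t)-\beta(t),\\
\emptyset&\text{with probability }\theta-\kappa(t).
\end{cases}
\]
Let $J$ be the set of localities in the first case, let $Y=\bigcup_lY_l$, and let $G(t)=\E f(Y)$. Then $G(0)=0$ and $G(1)=\Phi(p)$. With $Y_{-l}=\bigcup_{l'\ne l}Y_{l'}$, define the monotone submodular functions
\[
h_l(X)=\E f(X\mid Y_{-l}),\qquad \hat h_l(X)=\E f(X\mid Y_{-l}\cup\Poi(t\bar z_l)).
\]
They depend on $t$ and satisfy $\hat h_l\le h_l$.

For each $l$ and core $B$, write $Z_\sigma=\Poi(\sigma z_{l,B})$ and define the linear function
\[
\ell_{l,B}(\tilde x,\tilde u)=\int_0^1e^{\sigma-1}\,\E\Big[\tilde x\,h_l(Z_\sigma\mid B)+\sum_v\tilde u_v\,h_l(v\mid B\cup Z_\sigma)\Big]\,\mathrm d\sigma.
\]
Let $\phi(\sigma)=\E\,h_l(Z_\sigma\mid B)$. By Eq.~\eqref{eq-poisson},
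\begin{equation}\label{eq-inner1}
\ell_{l,B}(x_{l,B},u_{l,B})=x_{l,B}\int_0^1e^{\sigma-1}(\phi+\phi')\,\mathrm d\sigma=x_{l,B}\,\E\,h_l(\Poi(z_{l,B})\mid B).
\end{equation}
For any set $S$, the bracket in the definition of $\ell_{l,B}(1,1_S)$ is at least $h_l(S\mid B)$, by submodularity and monotonicity. Hence
\begin{equation}\label{eq-inner2}
\ell_{l,B}(1,1_S)\ge\gamma\,h_l(S\mid B).
\end{equation}

For $\tilde p=(\tilde x,\tilde u)$, define
\begin{align*}
\Lambda_t(\tilde p)&=\sum_{l,B}\Big[\kappa'(t)\,\tilde x_{l,B}\,h_l(B)+\beta'(t)\,\ell_{l,B}(\tilde x_{l,B},\tilde u_{l,B})+q\sum_v\tilde u_{l,B,v}\,\hat h_l(v)\Big],\\
L_p(\tilde p)&=\int_0^1e^{t-1}\big(G(t)+\Lambda_t(\tilde p)\big)\,\mathrm dt.
\end{align*}
Differentiating the distribution of one $Y_l$ at a time, and using Eqs.~\eqref{eq-poisson} and~\eqref{eq-inner1}, gives $G'(t)=\Lambda_t(p)$ for $t\ne1/e$. Thus $L_p(p)=G(1)=\Phi(p)$.

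Next we evaluate at $p^*$. For $t<1/e$,
\[
\Lambda_t(p^*)\ge q\sum_l\big(h_l(B_l)+\hat h_l(S_l)\big)\ge q\sum_l\hat h_l(O_l)=\E\sum_{l\in J}f(O_l\mid Y)\ge qf(O)-G(t).
\]
The last step uses subadditivity and $\E f(\bigcup_{l\in J}O_l)\ge qf(O)$, which follows from Eq.~\eqref{eq-minorant}. For $t>1/e$, Eq.~\eqref{eq-inner2} and $\theta+q=1$ give
\begin{align*}
\Lambda_t(p^*)&\ge\sum_l\big(h_l(B_l)+\theta\,h_l(S_l\mid B_l)+q\,\hat h_l(S_l)\big)\\
&\ge\sum_l\big(\theta\,h_l(O_l)+q\,\hat h_l(O_l)\big)\ge\sum_l\E f(O_l\mid Y)\ge f(O)-G(t).
\end{align*}
The third inequality follows by conditioning on whether $l\in J$. Therefore
\[
L_p(p^*)\ge f(O)\Big(q\int_0^{1/e}e^{t-1}\,\mathrm dt+\int_{1/e}^1e^{t-1}\,\mathrm dt\Big)=\alpha'f(O).
\]

To estimate a coefficient of $L_p$, draw $t$ and $\sigma$ uniformly from $[0,1]$, draw the random sets above, and evaluate the corresponding weighted marginal values. Each marginal value is at most $n\max_vf(v)$, and the weights sum to at most $1+\theta/\gamma<3$.
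\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-general}(b)]
Let $N$ be the number of variables of $\mathcal P$, so $\mathcal P\subseteq[0,1]^N$, and let $T=(3nN/\varepsilon)^2$. We may assume $C>0$. Start from any $p_1\in\mathcal P$. Let $g_i$ be the gradient estimate of Lemma~\ref{lem-affine} at $p_i$, and let $p_{i+1}$ be the Euclidean projection of $p_i+g_i/(C\sqrt T)$ onto $\mathcal P$. The regret bound for online gradient ascent~\cite{zinkevich}, with diameter $\sqrt N$ and gradient norms at most $C\sqrt N$, is
\[
\sum_{i=1}^T\langle g_i,\,p^*-p_i\rangle\le NC\sqrt T.
\]
Given $p_i$, the $i$-th term has expectation $L_{p_i}(p^*)-L_{p_i}(p_i)\ge\alpha'f(O)-\Phi(p_i)$. A uniformly random iterate $p$ therefore satisfies
\[
\E\,\Phi(p)\ge\alpha'f(O)-NC/\sqrt T\ge\alpha'f(O)-\varepsilon\OPT.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We have determined how well the resettlement of families can be approximated when identical localities share a labor market and the number of services is fixed. With one or two services, the threshold is $1-1/e$, as it is for individuals. With three or more, it is $1-e^{-e/(e+1)}$. A greedy algorithm that chooses between committing and spreading comes arbitrarily close to this ratio, and no algorithm with polynomially many evaluations exceeds it by a constant.

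For non-identical localities and fixed $d\ge3$, the threshold is the same for explicit coverage objectives, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For general monotone submodular objectives, we have only located it between $0.5125$ and $0.5187$. We have also not determined the threshold for two services with unequal quotas, or for families whose employment depends on the locality in which they live.

\end{document}
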